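# Avoiding Communication by Coding: Krylov Bases of Wide-Stencil Meshes in Nearly One Pass over an Encoded Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We aim to reduce the slow memory traffic needed to compute $[Ax,A^2x,\dots,A^kx]$ when no block of $A$ with a small surface-to-volume ratio fits in fast memory. We study matrices with arbitrary entries whose graph is an $n^d$ point mesh with a $(2b+1)^d$ point stencil. Let $N=(2b+1)^dn^d$ be the size of the matrix and $M$ the size of fast memory. For fixed $k$ and $d$, with $M=o(b^{2d})$ and $b=o(n)$, every reordering of the usual computation moves at least $(\frac{k+1}{2}-o(1))N$ words.

We show that the factor $k$ can be removed. For any $k\ge2$ and $0<\varepsilon\le1$, once $M$, $b$ and $n/b$ exceed a threshold depending only on $k$ and $\varepsilon$, the basis can be computed in exact arithmetic by moving $3(1+\varepsilon)N$ words. Each further starting vector costs $(1+\varepsilon)N$. The algorithm stores signed sums of entries from distant parts of the mesh. It uses a linear code of rate close to 1 in which every symbol can be recovered from each of $k$ disjoint *intervals* of the codeword.

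Our threshold, and our bound on the extra arithmetic, are doubly exponential in $O(k\log(k/\varepsilon))$. We prove that every code of this kind with rate at least $1/2$ must have length doubly exponential in $k$.

## 1 Introduction

We aim to minimize the number of words that a sequential computer moves between slow and fast memory while computing $[Ax,\dots,A^kx]$. Multiplying by $A$ once per step reads the matrix $k$ times. Demmel, Hoemmen, Mohiyuddin and Yelick [5] showed that their algorithms SA1 and SA2 read it only $1+o(1)$ times, provided the rows can be split into blocks that satisfy two conditions:

1. each block has a small surface-to-volume ratio, and
2. each block, with the neighboring rows on which it depends, fits in fast memory.

For wide stencils these conditions conflict. A block must be much wider than the stencil radius $b$ to satisfy the first, and then it has far more than $b^{2d}$ entries. Accordingly, the speedups modeled in [5, Sections 4.2 and 5.2.4] disappear when $b$ grows and fast memory is small. Better scheduling cannot repair this: in that regime no reordering of the operations saves more than a factor of 2.

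Our main result is that, for wide stencils, **the second condition can be dropped**. We cut the mesh into a constant number of large overlapping slabs and store linear combinations of their matrices. Each stored combination is read once and applied to one vector from every slab. We choose the combinations so that every slab completes $k$ successive products during this single sweep.

The table compares the costs. Here $k$, $d$ and $\varepsilon$ are fixed, $M$ and $n/b$ tend to infinity, and $M=o(b^{2d})$.

| Approach | Words moved |
|---|---|
| Conventional | about $kN$ |
| Any reordering, including SA1 and SA2 (Theorem 1) | at least $(\frac{k+1}{2}-o(1))N$ |
| Coded, including the encoding (Theorem 3) | at most $3(1+\varepsilon)N$ |
| Coded, for each further $x$ (Theorem 3) | at most $(1+\varepsilon)N$ |

Thus the coded algorithm comes within a constant factor of the input size, independently of $k$. Lower bounds proved from the dependency graph of the kernel can therefore exceed its true communication cost by an unbounded factor.

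This is a complexity result, and the constants are too large for practical use beyond the smallest $k$. The algorithm needs slow memory for the encoded matrix and does much more arithmetic than the conventional one. We analyze neither latency nor rounding error, and we claim nothing for narrow stencils.

Section 2 proves the lower bound for reorderings. Section 3 presents the coded algorithm, first for $k=2$ and then in general. Section 4 lets $k$ grow and shows that our codes are close to the best possible. Section 5 reviews related work.

### 1.1 Model Problems

We use the mesh problems of [5]. Rows and columns of $A$ are indexed by $\{1,\dots,n\}^d$, and $(i,j)$ belongs to the sparsity pattern when $\|i-j\|_\infty\le b$. The entries in the pattern are arbitrary. For $d=1$ these are band matrices. We write
$$D=(2b+1)^d,\qquad N=Dn^d,\qquad x^{(s)}=A^sx .$$
The pattern has between $(1-b/n)^dN$ and $N$ entries. Since it is known in advance, no indices are stored.

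A word holds one scalar. Fast memory holds $M$ words and starts empty, and slow memory is unbounded. Arithmetic is exact and takes place in fast memory. The input starts in slow memory and the output must end there. We count every word read or written. The program, including tables that depend only on $k$ and $\varepsilon$, is not charged.

## 2 Sequential Algorithms that Reorder the Computation

Call an algorithm a *reordering* if it obtains every $x_i^{(s)}$ by adding the products $A_{ij}x_j^{(s-1)}$ over the pattern, and forms each product while both factors are in fast memory. It may choose any order of operations and any data layout. It may also recompute values and keep redundant copies of entries. SA1, SA2 and the usual tilings are reorderings.

**Theorem 1.** *Suppose the pattern of $A$ is symmetric, contains the diagonal, and has $R$ rows and $P$ off-diagonal entries. If a reordering performs $Q$ reads of entries of $A$, then for every integer $L\ge1$*
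$$\Big(\frac QL+1\Big)(L+M)\ \ge\ (k+1)\Big(\frac P2-kR\sqrt{L+M}\Big).\tag{1}$$
*For the model problems with $k,d$ fixed, $b=o(n)$ and $M=o(b^{2d})$, this gives $Q\ge(\frac{k+1}{2}-o(1))N$.*

**Proof:** Cut the execution into at most $Q/L+1$ segments, each with at most $L$ reads of entries. Let $S_t$ be the set of entries that are in fast memory at some time in segment $t$. Then $|S_t|\le L+M$, so $\sum_t|S_t|$ is at most the left side of (1).

Let $\tau_i^s$ be the segment in which $x_i^{(s)}$ is first completed. It is nondecreasing in $s$, because the pattern contains the diagonal. Let $U_t$ be the set of $i$ with $\tau_i^s=t$ for some $1\le s\le k$, so that $\sum_t|U_t|\le kR$.

Call an off-diagonal pair $\{i,j\}$ of the pattern *exceptional* if, for some $t$, both indices lie in $U_t$ and one of $A_{ij},A_{ji}$ lies in $S_t$. The number of exceptional pairs is at most
$$\sum_t\min(L+M,|U_t|^2)\le\sum_t|U_t|\sqrt{L+M}\le kR\sqrt{L+M}.$$

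Fix a pair that is not exceptional. Let $\pi_s$ be the segment that forms the product $A_{ij}x_j^{(s-1)}$ used in the first completion of $x_i^{(s)}$. Define $\pi'_s$ in the same way with $i$ and $j$ exchanged. Two kinds of coincidence are impossible.

- If $\pi_s=\pi_{s'}$ with $s'\ge s+2$, then $\pi_s\le\tau_i^s\le\pi'_{s+1}\le\tau_j^{s+1}\le\tau_j^{s'-1}\le\pi_{s'}$. All these numbers are equal, so the pair is exceptional. The same holds for $\pi'$.
- If $\pi_s=\pi_{s+1}$ and $\pi'_s=\pi'_{s+1}$, then $\pi_s\le\tau_i^s\le\pi'_{s+1}=\pi'_s\le\tau_j^s\le\pi_{s+1}$. Again the pair is exceptional.

So each of the two lists repeats a value only at consecutive indices, and together they do so at most $k-1$ times. The entries $A_{ij}$ and $A_{ji}$ therefore contribute at least $2k-(k-1)=k+1$ to $\sum_t|S_t|$. This proves (1).

For the model problems take $L=\lceil b^d\sqrt M\,\rceil$. Then $M=o(L)$ and $L=o(b^{2d})$. Hence $L+M=o(N)$, $kR\sqrt{L+M}=o(N)$ and $P=(1-o(1))N$. ∎

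## 3 Sequential Algorithms that Encode the Matrix

We first consider $G$ independent problems. The matrices $A_1,\dots,A_G$ have a common sparsity pattern, and none of them need fit in fast memory. We want $A_a^sx_a$ for all $a\le G$ and $s\le k$. Section 3.3 reduces a mesh to this situation.

### 3.1 Two Steps

Store the $G+1$ matrices
$$C_1=A_1,\qquad C_t=A_t-A_{t-1}\quad(2\le t\le G),\qquad C_{G+1}=-A_G .$$
This is the telescoping device of Uhlig [15]. For every $a$,
$$A_a=C_1+\dots+C_a=-(C_{a+1}+\dots+C_{G+1}).$$

Read $C_1,C_2,\dots$ in order, and apply each to one vector from every problem. While $t\le a$, problem $a$ accumulates $C_tx_a$, so it has $A_ax_a$ when $C_a$ has been read. From then on it accumulates $-C_t(A_ax_a)$, and it finishes with $A_a^2x_a$.

All $G$ problems advance two steps, although only $G+1$ matrices are read. The sums are accumulated in vectors, so $A_a$ never has to be reassembled.

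### 3.2 General k

We now replace the matrices by formal variables. A sequence of integer linear combinations of variables *yields* $v$ if $v$ is a sum of some of its terms, each used at most once and with sign $+$ or $-$. The empty sum is $0$.

**Definition 1.** A *window code* with $G$ symbols, length $T$ and $k$ windows is a sequence $c_1,\dots,c_T$ of integer linear combinations of $e_1,\dots,e_G$ with the following property. For each $a$ there are $k$ disjoint intervals of consecutive positions, called the *windows* of $a$, each of which yields $e_a$. The *rate* is $G/T$.

Listing the symbols $k$ times gives rate $1/k$. To approach rate 1 we add one window at a time. The induction needs a stronger object, in which the last window of each symbol begins with an arbitrary term supplied from outside.

**Definition 2.** An *open code of order $j$* with $G$ symbols is a sequence of integer linear combinations of $e_1,\dots,e_G,z_1,\dots,z_G$. For each $a$, one term equal to $z_a$ is marked as the *slot* of $a$. The unmarked terms are called *paid*. For every $a$ we require:

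- **(O1)** The terms before the slot of $a$ contain $j-1$ disjoint intervals, each yielding $e_a$.
- **(O2)** The terms after the slot of $a$ yield $e_a-z_a$.

These sums may use the slots of other symbols.

By (O2), the interval from the slot of $a$ to the end of the sequence is a $j$-th interval yielding $e_a$. So setting every $z_a=0$ and deleting the slots gives a window code with $j$ windows. Its length is the number of paid terms.

In the next lemma we fill the slots with smaller codes that have to be read anyway. The code surrounding a slot then carries the contents of that slot forward, at no extra cost. As a result, one new paid term completes an additional window for $H$ different symbols.

**Lemma 1.** *Suppose there is an open code $S$ of order $j$ with $G$ symbols and $\rho G$ paid terms. Then for every integer $H\ge1$ there is an open code of order $j+1$ with $G'=HG^H$ symbols and $(\rho+1/H)G'$ paid terms.*

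**Proof:** We construct sequences $Y_0,\dots,Y_H$. The sequence $Y_h$ has $hG^h$ symbols and $\rho hG^h$ paid terms. Each of its symbols $\gamma$ has variables $e_\gamma,z_\gamma$ and a slot $z_\gamma$. It also comes with a list of $G^h$ linear combinations of its variables, called its *outputs*. We maintain three properties.

- **(a)** $Y_h$ yields each of its outputs.
- **(b)** For every $\gamma$, the terms before its slot contain $j$ disjoint intervals, each yielding $e_\gamma$.
- **(c)** For every $\gamma$, the terms after its slot yield $e_\gamma-z_\gamma-f$ for some output $f$.

Let $Y_0$ be empty, with the single output $0$.

*Construction of $Y_{h+1}$.* Put $r=G^h$. Take copies $Y^{(1)},\dots,Y^{(G)}$ of $Y_h$ on disjoint sets of variables, and let $f_{a,1},\dots,f_{a,r}$ be the outputs of $Y^{(a)}$. Introduce $Gr$ new symbols $(a,i)$, for $a\le G$ and $i\le r$. Let $\sigma_i$ be the substitution
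$$e_a\mapsto e_{a,i},\qquad z_a\mapsto f_{a,i}\qquad(1\le a\le G).$$

Go through $S$ in order. Replace each paid term $c$ by the $r$ paid terms $\sigma_1(c),\dots,\sigma_r(c)$. Replace the slot of $a$ by the entire sequence $Y^{(a)}$, which keeps its own slots and paid terms. Call the result $Z$.

Define $Y_{h+1}$ to be $Z$ followed by the $Gr$ new slots $z_{a,i}$. Its outputs are
$$f'_{a,i}=e_{a,i}-z_{a,i}.$$
It has $G\cdot hG^h+G^{h+1}=(h+1)G^{h+1}$ symbols. It has $G\cdot\rho hG^h+\rho G\cdot G^h=\rho(h+1)G^{h+1}$ paid terms.

*Verification.* Each term $c$ of $S$ has been replaced by a stretch of $Z$ that yields $\sigma_i(c)$ for every $i$. For paid terms this is immediate, and for slots it is property (a) of $Y_h$. The stretches are disjoint, so:

> $(*)$ If an interval of $S$ yields $v$, then the corresponding interval of $Z$ yields $\sigma_i(v)$ for every $i$.

Property (b) is inherited by the symbols of the copies $Y^{(a)}$. Consider a new symbol $(a,i)$. Since $S$ has $j$ disjoint intervals yielding $e_a$, $(*)$ gives $j$ disjoint intervals of $Z$ yielding $e_{a,i}$. They all precede the new slots, so (b) holds.

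In particular $Z$ yields $e_{a,i}$. Subtracting the new slot $z_{a,i}$ proves (a).

For a new symbol, (c) holds with $f=f'_{a,i}$ and the empty sum. Now let $\gamma$ be a symbol of $Y^{(a)}$. The part of $Y^{(a)}$ after its slot yields $e_\gamma-z_\gamma-f_{a,i}$ for some $i$. By (O2) and $(*)$, the part of $Z$ after $Y^{(a)}$ yields $e_{a,i}-f_{a,i}$. These two parts and the slot $z_{a,i}$ are disjoint, and all three follow the slot of $\gamma$. Together they yield
$$(e_\gamma-z_\gamma-f_{a,i})-(e_{a,i}-f_{a,i})+z_{a,i}=e_\gamma-z_\gamma-f'_{a,i}.$$
This proves (c).

*The new code.* Append the $G^H$ outputs of $Y_H$ to $Y_H$ as paid terms. Property (b) is (O1) for order $j+1$. Adding the appended term $f$ to the sum in (c) gives (O2). The number of paid terms is $\rho HG^H+G^H=(\rho+1/H)G'$. ∎

**Theorem 2.** *For all integers $k,H\ge2$ there is a window code with $k$ windows and*
$$G=H^{1+H+\dots+H^{k-2}},\qquad T=\Big(1+\frac{k-1}{H}\Big)G .$$
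*Each $c_t$ is a signed sum of at most $k$ of the $e_a$.*

**Proof:** The sequence $(z_1,\ e_1-z_1)$ is an open code of order 1 with one symbol and one paid term. Apply Lemma 1 to it $k-1$ times, then set the $z$ variables to zero and delete the slots. Each application replaces $\log_HG$ by $1+H\log_HG$ and increases $T/G$ by $1/H$.

For the last claim, we check that a paid term at order $j$ is a signed sum of at most $j$ of the $e$ variables and at most one $z$ variable. This holds for $j=1$. It is preserved because every output is $0$ or has the form $e-z$. ∎

For $k=2$ this is the code of Section 3.1, up to the sign of the last term.

### 3.3 Meshes

Fix a code from Theorem 2. Choose $\lambda_{a,t}\in\{0,\pm1\}$, equal to zero outside the windows of $a$, so that
$$\sum_{t\in I}\lambda_{a,t}c_t=e_a\qquad\text{for every window $I$ of $a$.}\tag{2}$$

We produce independent problems with overlapping blocks, as in SA2. Let $m=\lceil n/G\rceil$, and extend $A$ and $x$ by zeros outside the mesh. *Slab* $a$ consists of the mesh points with first coordinate in $((a-1)m,\,am]$. *Extended slab* $a$ is the set of integer points
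$$((a-1)m-kb,\ am+kb]\times\{1,\dots,n\}^{d-1}.$$
Let $A_a$ and $x_a$ be the restrictions of $A$ and $x$ to extended slab $a$.

After translation, all the $A_a$ have the same stencil pattern on one box of $V=(m+2kb)n^{d-1}$ points. A path of at most $k$ stencil steps from slab $a$ stays in extended slab $a$. Hence
$$A_a^sx_a\text{ agrees with }A^sx\text{ on slab }a\qquad(1\le s\le k).\tag{3}$$

Let $C_t$ be the matrix obtained from $c_t$ by substituting $A_a$ for every $e_a$. It has the same pattern and occupies at most $DV$ words. The list $C_1,\dots,C_T$ is the *encoded matrix*. It does not depend on $x$.

```
Alg CSA: Coded Sequential Approach for a mesh
   ... C_1, ..., C_T and the vectors v_a, y_a are kept in slow memory
   for a = 1 to G:  v_a = x_a,  y_a = 0
   for t = 1 to T
      y_a = y_a + lambda_{a,t} C_t v_a  for all a together
         ... C_t is read once, see Lemma 2
      for each a whose s-th window ends at t, for some s
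         write the part of y_a on slab a into A^s x
         v_a = y_a,  y_a = 0
      endfor
   endfor
```

Windows are numbered from left to right. The vector $v_a$ is constant during each window of $a$, so by (2) we have $y_a=A_av_a$ when the window ends. By induction, $y_a=A_a^sx_a$ at the end of the $s$-th window. By (3), CSA computes $[Ax,\dots,A^kx]$.

For a wide stencil, multiplying by $G$ vectors costs little more communication than multiplying by one.

**Lemma 2.** *Let $\ell$ be an integer with $1\le\ell\le b$ and $4G\ell\le M$. Then the $G$ updates that use $C_t$ can be performed with at most $DV(1+6G/\ell)$ words moved and $2GDV$ flops.*

**Proof:** Cut the lines of the box in the first coordinate direction into runs of at most $\ell$ consecutive points. Each line has at least $\ell$ points, so $2V/\ell$ runs suffice. The rows in one run involve at most $(\ell+2b)(2b+1)^{d-1}\le2D$ columns.

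For each run, read the corresponding components of all the $y_a$. For each column $j$ involved, read the $G$ numbers $(v_a)_j$. Then read the entries $(C_t)_{ij}$ with $i$ in the run, one at a time, and use each in all $G$ updates. Write the components of the $y_a$ back when the run is finished.

This needs $G\ell+G+2\le M$ words of fast memory. Each entry of $C_t$ is read once and used in at most $2G$ flops. The number of words moved is at most
$$DV+2GV+\frac{2V}{\ell}\cdot2D\cdot G\le DV\Big(1+\frac{6G}{\ell}\Big).\qquad∎$$

### 3.4 Sequential Complexity of Computing $[Ax,\dots,A^kx]$ with CSA

**Theorem 3.** *Let $k\ge2$, $0<\varepsilon\le1$ and $H=\lceil2k/\varepsilon\rceil$, and let $G$ be as in Theorem 2. Consider a model problem in any dimension, and suppose*
$$K:=\min(M,\ b,\ n/b)\ \ge\ 200\,H^{H^{k-1}}.$$

1. *The encoded matrix occupies at most $(1+\varepsilon)N$ words. It can be computed from $A$ with at most $2(1+\varepsilon)N$ words moved and $2kN$ flops.*
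2. *Given the encoded matrix and any $x$, CSA computes $[Ax,\dots,A^kx]$ with at most $(1+\varepsilon)N$ words moved, including all vector traffic, and $4GN$ flops.*

**Proof:** Since $H\ge4$, we have $HG^2\le H^{H^{k-1}}$. Therefore $\delta:=kG^2/K\le\varepsilon/400$. We also have $G\le T\le(1+\varepsilon/2)G$ and
$$GV\le(n+G+2kbG)\,n^{d-1}\le(1+3\delta)\,n^d .$$
Using $\delta\le\varepsilon/400$, it follows that
$$TDV(1+96\delta)\le(1+\tfrac\varepsilon2)(1+3\delta)(1+96\delta)N\le(1+\tfrac\varepsilon2)(1+\tfrac\varepsilon4)N\le(1+\varepsilon)N.\tag{4}$$

To encode $A$, take one position of the common pattern at a time. Read the entries of $A_1,\dots,A_G$ at that position, and write the $T$ signed sums. This needs $G+1\le M$ words of fast memory. In total it reads at most $GDV\le TDV$ words, writes at most $TDV$ words, and does at most $kTDV$ flops. Claim 1 follows from (4).

For claim 2, apply Lemma 2 with $\ell=\lfloor K/(4G)\rfloor\ge K/(8G)$. Initializing one slab, or ending one of its windows, moves at most $4V$ words. These steps cost at most $4(k+1)GV\le6kTDV/\ell$ in all. So CSA moves at most
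$$TDV\Big(1+\frac{6G+6k}{\ell}\Big)\le TDV(1+96\delta)$$
words, and does at most $2GTDV$ flops. Claim 2 follows from (4). ∎

The threshold on $M$ does not grow with $b$ or $n$. So Theorem 3 applies throughout the regime of Theorem 1 once $M$ exceeds a constant, and this gives the table in Section 1.

## 4 Asymptotic Performance

### 4.1 Choosing k

A long basis can be computed in several sweeps over one encoded matrix.

**Corollary 1.** *Suppose $K=\min(M,b,n/b)\ge51200$. Let $\kappa\ge2$ be the largest integer with $200(2\kappa)^{(2\kappa)^{\kappa-1}}\le K$, so that*
$$\kappa=\Theta\Big(\frac{\log\log K}{\log\log\log K}\Big).$$
*For every $k$, the basis $[Ax,\dots,A^kx]$ of a model problem can be computed with at most $(4+2\lceil k/\kappa\rceil)N$ words moved, including the encoding.*

**Proof:** Apply Theorem 3 with $\kappa$ steps and $\varepsilon=1$. Encode once and run CSA $\lceil k/\kappa\rceil$ times, starting each run from the last vector of the previous one. Taking logarithms twice in the definition of $\kappa$ gives $\kappa\log\kappa=\Theta(\log\log K)$. ∎

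For example, take band matrices with $b=M$, $n=M^2$ and $k=\kappa$. The coded algorithm moves at most $6N$ words. Inequality (1) with $L=\lceil M^{3/2}\rceil$ shows that every reordering moves at least $(\frac12-o(1))\kappa N$. Since $N=\Theta(M^3)$, the ratio is $\Omega(\log\log N/\log\log\log N)$.

### 4.2 Limits of Window Codes

One might hope that a better code would make $G$ polynomial in $k$. We rule this out, even when encoding and decoding may use arbitrary coefficients. This result concerns codes only, and is not a lower bound for all algorithms.

Let $c_1,\dots,c_T$ be vectors over any field, and put $c_t=0$ for all other integers $t$. Write $U(\theta,\theta']$ for the span of the $c_t$ with $\theta<t\le\theta'$. Define
$$F(L)=\sum_{\theta\in\mathbb Z}\dim U(\theta,\theta+L],\qquad\varphi(L)=F(L)/L .$$

**Lemma 3.** *On the positive integers, $\varphi$ is nonincreasing and $0\le\varphi\le T$. For integers $1\le\alpha\le\beta$,*
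$$\sum_\theta\dim\big(U(\theta-\alpha,\theta]\cap U(\theta,\theta+\beta]\big)\le2\alpha\big(\varphi(\alpha)-\varphi(4\beta)\big).$$

**Proof:** For $L\ge1$, the spaces $U(\theta,\theta+L]$ and $U(\theta+1,\theta+L+1]$ have sum $U(\theta,\theta+L+1]$. Their intersection contains $U(\theta+1,\theta+L]$. Summing dimensions over $\theta$ gives $2F(L)\ge F(L+1)+F(L-1)$, so $F$ is concave. Since $F(0)=0$ and $F(1)\le T$, the first claim follows.

The sum in the statement equals $F(\alpha)+F(\beta)-F(\alpha+\beta)$. By concavity,
$$\frac{F(\alpha+\beta)-F(\beta)}{\alpha}\ge\frac{F(4\beta)-F(2\beta)}{2\beta}=2\varphi(4\beta)-\varphi(2\beta)\ge2\varphi(4\beta)-\varphi(\alpha).$$
Together with $F(\alpha)=\alpha\varphi(\alpha)$, this gives the bound. ∎

**Theorem 4.** *Let $k\ge2$, and let $e_1,\dots,e_G$ be linearly independent. Suppose that for each $a$ there are $k$ disjoint intervals of $c_1,\dots,c_T$, each containing $e_a$ in its span. Then*
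$$(k-1)G\le66\,\Lambda T,\qquad\text{where }\Lambda=1+\log_2(1+\log_2T).$$

**Proof:** Clearly $G\le T$. For each $a$, enlarge its windows so that they form a partition $I_1<\dots<I_k$ of $\{1,\dots,T\}$, and let $s_i=\lfloor\log_2|I_i|\rfloor$. Call $i<k$ an *ascent* if $s_{i+1}\ge s_i$. After reversing the sequence if necessary, the $G$ symbols have at least $(k-1)G/2$ ascents in total.

For an integer $p\ge0$, call a window $I_i$ with $1<i<k$ *$p$-good* if
$$s_i-s_{i-1}\ge2^p-1\qquad\text{and}\qquad s_{i+1}-s_i\le2^{p+1}.$$
We count good windows in two ways.

*There are many good windows.* Put $\psi_i=1+\lfloor\log_2(1+s_{i+1}-s_i)\rfloor$ if $i$ is an ascent, and $\psi_i=0$ otherwise. Then $\psi_i\le\Lambda$. The window $I_i$ is $p$-good whenever
$$\max(\psi_i-1,0)\le p\le\psi_{i-1}-1 .$$
The number of such $p$ is at least $\psi_{i-1}-\psi_i+1$ if $i$ is an ascent, and at least $\psi_{i-1}-\psi_i$ otherwise.

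Sum these bounds over $1<i<k$. The differences telescope to $\psi_1-\psi_{k-1}$, and $\psi_1\ge1$ if $1$ is an ascent. So the total is at least the number of ascents of $a$, minus $\Lambda$. Over all symbols, there are at least $(k-1)G/2-\Lambda G$ pairs consisting of an integer $0\le p\le\Lambda-1$ and a $p$-good window.

*For each $p$ there are at most $32T$ $p$-good windows.* Let $u\ge0$ be a multiple of $2^p$. Let $X_u$ count the $p$-good windows, over all symbols, with $u\le s_i<u+2^p$. Put
$$\alpha=2^{u+2},\qquad\beta=2^{u+3\cdot2^p+1}.$$
Such a window has $s_{i-1}\le u$ and $s_i,s_{i+1}<u+3\cdot2^p$. Hence
$$|I_{i-1}|<2^{u+1},\qquad|I_i|\ge2^u,\qquad|I_i|+|I_{i+1}|<\beta .$$

Let $\theta$ be one of the first $2^u$ positions of $I_i$. Then $I_{i-1}\subset(\theta-\alpha,\theta]$ and $I_{i+1}\subset(\theta,\theta+\beta]$, so
$$e_a\in U(\theta-\alpha,\theta]\cap U(\theta,\theta+\beta].$$
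Different windows of one symbol give different values of $\theta$, and the $e_a$ are independent. So $2^uX_u$ is at most the sum in Lemma 3. Since $4\beta\le2^{u+4\cdot2^p+2}$, we obtain
$$X_u\le8\Big(\varphi\big(2^{u+2}\big)-\varphi\big(2^{u+4\cdot2^p+2}\big)\Big).$$
The sum over $u=0,2^p,2\cdot2^p,\dots$ splits into four telescoping series, each at most $8T$.

Combining the two counts gives $(k-1)G/2\le\Lambda G+32\Lambda T\le33\Lambda T$. ∎

Let $G_k$ be the smallest number of symbols in a window code with $k$ windows and rate at least $1/2$. Theorem 4, together with Theorem 2 for $H=k$, shows that as $k\to\infty$,
$$\Omega(k)\ \le\ \log\log G_k\ \le\ O(k\log k).$$
We leave open the remaining factor of $\log k$. We also leave open whether a different kind of encoding saves more communication than Corollary 1.

## 5 Related Work

The closest algorithms are reorderings. The overlapping blocks of Section 3.3 come from SA2 in [5], which also traces their earlier history. Later work developed cache blocking for this kernel on general sparse matrices [3, 14]. These methods gain by keeping part of the matrix in fast memory for several steps.

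Zhang et al. [16] instead alternate between the lower and upper triangles of $A$ and use each for two consecutive products. This roughly halves the matrix traffic without any blocking. Theorem 1 shows that this is essentially the best a reordering can do in our regime. Its proof uses the segment method of Hong and Kung [8].

Some earlier algorithms also go beyond reordering. The blocking covers of Leiserson, Rao and Toledo [12] treat a small set of vertices separately, but still process subgraphs that fit in fast memory. Knight, Carson and Demmel [10] use related ideas in parallel, for sparse plus low-rank matrices. FFT methods [2] require constant stencil coefficients. CSA assumes nothing about the entries and never holds a slab in fast memory.

The question of whether coding can reduce external memory traffic was studied for matrix transposition by Adler et al. [1]. Coding was recently applied to external integer sorting by Li, Li and Liu [13]. Multiplying vectors by linear combinations of matrix blocks is familiar from coded distributed computing [11], where it protects against slow processors.

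The code of Section 3.1 is Uhlig's [15], who used it to evaluate one Boolean function on two inputs at little extra cost. Codes with many disjoint recovery sets and rate near 1 are known as batch codes [9] and PIR codes [4, 6]. Their recovery sets may be interleaved arbitrarily. Ours must follow one another, because each product needs the result of the previous one. The insertion of small sequences into parallel copies of a larger one in Lemma 1 is in the spirit of the recursive constructions of Davenport–Schinzel sequences [7].

To our knowledge, high-rate codes with arbitrarily many interval recovery sets (Theorem 2), the bound on their length (Theorem 4), and their use to remove the factor $k$ from the cost of a Krylov basis (Theorem 3) are new.
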